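\documentclass[reqno]{amsart}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}

\newcommand{\Normal}{\mathcal{N}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\distto}{\xrightarrow{\mathrm{d}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title[A/B testing with finite inventory]{An elementary proof of the chi-squared limit theorem for A/B testing with finite inventory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When the two variants in an online experiment sell from the same inventory, their samples are dependent.
Bohle, Marynych and Meiners found the limiting law of the chi-squared statistic in a model with $n$ visitors, a rare good whose inventory $c_n\to\infty$ is such that $c_n/\sqrt n$ has a finite limit, and variants that perform identically once this good is gone.
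They derived it from a functional limit theorem.
We give a short proof of their theorem that uses only the strong law of large numbers, the one-dimensional central limit theorem and Slutsky's lemma.
It needs no regular variation of $(c_n)$, and a finite mean of the demand for the rare good replaces their second moment assumptions.
\end{abstract}

\maketitle

\section{Introduction}

An online shop usually decides between two versions of its website by an A/B test.
Each visitor is sent to one of the versions at random, and the proportions of buyers in the two groups are compared, for instance by the chi-squared test.
This test treats the visitors as independent.
But if both versions draw on one inventory, an item sold in one group is no longer on offer in the other.
The following example, due to Bohle, Marynych and Meiners \cite[Example 1.1]{BMM}, shows what can go wrong.

\begin{example}[Ranking experiment, part 1]\label{Exa:ranking}
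A shop has $4\,000\,000$ visitors, an ordinary good in unlimited supply, and $1\,000$ items of an attractive good.
Version $1$ of the website lists the attractive good at the top, version $0$ far down.
Either version, run alone, sells all $1\,000$ items, and the two make about equally many sales in total.
When they run side by side, version $1$ collects most of the attractive items and so appears to be better.
A test at level $5\%$ then reports a difference in about $18\%$ of all experiments.
\end{example}

The main result of \cite{BMM}, Theorem 3.1 there, explains this figure.
In the model recalled below, with an inventory $c_n\to\infty$ such that $c_n/\sqrt n$ has a finite limit, the chi-squared statistic converges in law to the square of a shifted standard normal variable.
The proof in \cite{BMM}, the only one we are aware of, first shows that two families of stopping times are uniformly close on the scale $\sqrt{c_n}$.
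It then combines Donsker's theorem in dimension $7$ with a functional limit theorem for first-passage times and a random time change in the Skorohod space.

We show that none of these steps is needed.
The rare good affects only $O(\sqrt n)$ visitors, so its contribution has to be known to first order only.
To that order, the time at which it sells out is deterministic, and two applications of the strong law locate it (Lemma \ref{Lem:switch}).
What remains are two sums of i.i.d.\ variables over deterministic ranges: one gives the normal variable, the other the shift.
The complete proof is in Sections \ref{subsec:switch} and \ref{subsec:main proof}.
The functional limit theorem of \cite{BMM}, which also concerns larger inventories, is neither used nor reproved.

The division of the visitors into those arriving before, around and after the sell-out is taken from \cite[Section 4]{BMM}.
Locating a passage time by the strong law is a standard device of renewal theory, see \cite{Gut}.
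If oversized orders are always withdrawn, the sales of the rare good form a random walk with a barrier, and limit theorems for such walks can be found in \cite{AM,IM}.
False positives and power are studied in \cite{JLMW} for a different, Markovian model in which booked items become available again.
We use no result from these works.

\section{Model assumptions}\label{sec:model}

There are $n$ visitors, an unlimited supply of good $1$, and $c_n\in\N$ items of good $2$, where
\begin{equation}\label{eq:c_n}
c_n\to\infty\quad\text{and}\quad \frac{c_n}{\sqrt n}\to d_\infty\in[0,\infty)\qquad\text{as } n\to\infty.
\end{equation}
Let $\mu_0,\mu_1$ be probability measures on $\N_0^2$, where $\N_0=\N\cup\{0\}$. We assume the following.
\begin{itemize}\itemsep2pt
\item[(M1)]
The vectors $(I_k,J_k,\xi_k,\eta_k,\theta_k)$, $k\in\N$, are i.i.d.\ copies of a vector $(I,J,\xi,\eta,\theta)$ with values in $\{0,1\}^2\times\N_0^3$.
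Given $I=i$, the pair $(\xi,\eta)$ has law $\mu_i$. The variable $\theta$ is independent of $I$.
\item[(M2)]
We have $m^\eta:=\E[\eta]<\infty$ and $a:=\Prob(\eta=1)>0$.
\item[(M3)]
With $T_0:=0$ and $T_k:=Y_1+\dots+Y_k$, the purchases are given for all $k\in\N$ by
\begin{equation*}
(X_k,Y_k):=
\begin{cases}
(\xi_k,\eta_k) & \text{if } T_{k-1}<c_n \text{ and } T_{k-1}+\eta_k\le c_n,\\
J_k\cdot(\xi_k,\,c_n-T_{k-1}) & \text{if } T_{k-1}<c_n \text{ and } T_{k-1}+\eta_k> c_n,\\
(\theta_k,0) & \text{if } T_{k-1}=c_n.
\end{cases}
\end{equation*}
\end{itemize}
In words, visitor $k$ sees version $I_k$ and, while good $2$ is in stock, orders $\xi_k$ items of good $1$ and $\eta_k$ items of good $2$.
An order exceeding the stock is cut down if $J_k=1$ and withdrawn if $J_k=0$.
After the sell-out, the visitor buys $\theta_k$ items of good $1$, whichever version is shown.
Let $Z_k:=\1_{\{X_k+Y_k>0\}}$ indicate a purchase.
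The variables $X_k,Y_k,T_k,Z_k$ depend on $n$ through $c_n$, whereas the vectors in (M1) do not.
We write
\begin{equation*}
p:=\Prob(I=1),\qquad p_\theta:=\Prob(\theta>0),\qquad p_i:=1-\mu_i(\{(0,0)\}),\quad i=0,1.
\end{equation*}

These assumptions follow from those of \cite[Theorem 3.1]{BMM}.\footnote{Two points of reading. Assumption (A4) of \cite{BMM} lists $(I_k)$ and $((\xi_k,\eta_k))$ as independent, which taken literally would force $\mu_0=\mu_1$. What is meant and used there is that the triples $(I_k,\xi_k,\eta_k)$ are i.i.d., and (M1) covers both readings. Also, in the second case of (A5) we read the first coordinate as $S_{k-1}+\xi_k$, following the verbal description in \cite{BMM}. This has no effect on $Z_k$, since $Y_k\geq 1$ in that case.}
There, all second moments are finite and $\mu_0,\mu_1$ charge every point of $\{0,1\}^2$, which gives (M2), while $(c_n)$ is non-decreasing and unbounded, which gives $c_n\to\infty$.
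We do not need the regular variation of $(c_n)$ assumed there.
Some condition like $a>0$ is required for good $2$ to sell out at all: if $J=0$, $\eta$ is even and $c_n$ is odd, the last item is never sold.

\begin{example}[Ranking experiment, part 2]\label{Exa:parameters}
In Example \ref{Exa:ranking} one has $p=d_\infty=\frac12$ and $p_\theta=0.05$, see \cite[Example 2.1]{BMM}.
The points $(0,0)$, $(1,0)$, $(0,1)$ have masses $0.948$, $0.048$, $0.004$ under $\mu_0$ and $0.91$, $0.01$, $0.08$ under $\mu_1$.
Thus $p_0=0.052$, $p_1=0.09$ and $m^\eta=a=0.042$.
\end{example}

\section{Comparing the conversion rates}

For $i=0,1$, the numbers of visitors and of buyers in group $i$ are
\begin{equation*}
N_n^{(i)}:=\sum_{k=1}^n\1_{\{I_k=i\}}\quad\text{and}\quad L_n^{(i)}:=\sum_{k=1}^n\1_{\{I_k=i\}}Z_k.
\end{equation*}
The empirical conversion rate of the group is $C_n^{(i)}:=L_n^{(i)}/N_n^{(i)}$, and we put $L_n:=L_n^{(0)}+L_n^{(1)}$.

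\subsection{The limiting law of the test statistic}

The chi-squared statistic is
\begin{equation}\label{eq:chi^2}
\chi^2:=\sum_{i=0,1}\frac{\big(L_n^{(i)}-L_nN_n^{(i)}/n\big)^2}{L_nN_n^{(i)}/n}
+\sum_{i=0,1}\frac{\big(N_n^{(i)}-L_n^{(i)}-(n-L_n)N_n^{(i)}/n\big)^2}{(n-L_n)N_n^{(i)}/n}.
\end{equation}
Let $\chi$ be the square root of $\chi^2$ that has the sign of $C_n^{(1)}-C_n^{(0)}$.
If a denominator in \eqref{eq:chi^2} vanishes, we set $\chi=\chi^2=0$.
Throughout, $\Normal$ is a standard normal variable and $\Phi$ is its distribution function.

\begin{theorem}\label{Thm:main}
Let (M1)--(M3) and \eqref{eq:c_n} hold, and let $p,p_\theta\in(0,1)$. Put
\begin{equation*}
\lambda:=\frac{d_\infty(p_1-p_0)\sqrt{p(1-p)}}{m^\eta\sqrt{p_\theta(1-p_\theta)}}.
\end{equation*}
Then $\chi\distto\Normal+\lambda$ as $n\to\infty$. In particular,
\begin{equation}\label{eq:main}
\chi^2\distto\bigg(\Normal-\frac{d_\infty(p_0-p_1)\sqrt{p(1-p)}}{m^\eta\sqrt{p_\theta(1-p_\theta)}}\bigg)^{\!2}.
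\end{equation}
\end{theorem}

Relation \eqref{eq:main} is \cite[Theorem 3.1]{BMM}, where $p\in(0,1)$ is assumed and $p_\theta\in(0,1)$ is implicit in the formula.
The case $\Prob(J=1)=0$ is included here.
It is admitted in \cite{BMM} as well, although the proof of Lemma 4.1 there uses $\Prob(J=1)>0$.

Let $z:=\Phi^{-1}(1-\alpha/2)$.
The test at level $\alpha$ decides for version $1$ if $\chi>z$ and for version $0$ if $\chi<-z$.
Under the assumptions of the theorem, the probabilities of these decisions tend to $\Phi(\lambda-z)$ and $\Phi(-\lambda-z)$, respectively.

\begin{example}[Ranking experiment, part 3]\label{Exa:level}
The values in Example \ref{Exa:parameters} give $\lambda=5\sqrt{19}/21\approx1.038$.
For $\alpha=0.05$, the two limits add up to about $0.18$, as found in \cite[Example 3.2]{BMM}.
In the variant with picky customers \cite[Example 3.8]{BMM}, version $0$ is the better one and $\lambda\approx0.931$.
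The limiting probability of deciding for it is $\Phi(-\lambda-z)\approx0.0019$, which agrees with the value obtained there by simulation.
\end{example}

\subsection{The joint limit of the four counts}

The same argument gives \cite[Theorem 3.5]{BMM}.
This is a by-product and is not used in the proof of Theorem \ref{Thm:main}.

\begin{theorem}\label{Thm:joint}
Let (M1)--(M3) and \eqref{eq:c_n} hold, with any $p,p_\theta\in[0,1]$. Then, as $n\to\infty$,
\begin{multline*}
\frac1{\sqrt n}\Big(N_n^{(0)}-(1-p)n,\ N_n^{(1)}-pn,\ L_n^{(0)}-(1-p)p_\theta n,\ L_n^{(1)}-pp_\theta n\Big)\\
\distto\mathbf G+\frac{d_\infty}{m^\eta}\big(0,\ 0,\ (1-p)(p_0-p_\theta),\ p(p_1-p_\theta)\big),
\end{multline*}
where $\mathbf G$ is centered Gaussian with the covariance matrix of $(1-I,\,I,\,(1-I)\1_{\{\theta>0\}},\,I\1_{\{\theta>0\}})$.
\end{theorem}

The choices $p=0$ and $p=1$ describe one version run alone.
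In the ranking experiment, both lead to the same limit law for $(L_n-p_\theta n)/\sqrt n$, because $0.002/0.004=0.04/0.08$.
In this sense the $18\%$ of rejections are false positives, see \cite[Example 3.6]{BMM}.

\section{Proofs}

Put
\begin{equation*}
V_k:=\1_{\{\xi_k+\eta_k>0\}}\quad\text{and}\quad W_k:=\1_{\{\theta_k>0\}}.
\end{equation*}
Then $Z_k=V_k$ in the first case of (M3), and $Z_k=W_k$ in the third.
Summation indices are positive integers, but the bounds need not be integers.

\subsection{A deterministic substitute for the sell-out time}\label{subsec:switch}

Let $b_n:=c_n/m^\eta$. Define $Z_k^*:=V_k$ for $k\le b_n$ and $Z_k^*:=W_k$ for $k>b_n$.

\begin{lemma}\label{Lem:switch}
If (M1)--(M3) hold and $c_n\to\infty$, then $\sum_{k\ge1}|Z_k-Z_k^*|=o(c_n)$ almost surely.
\end{lemma}

\begin{proof}
Fix $\varepsilon\in(0,1)$ and put $s_n:=(1-\varepsilon)b_n$ and $t_n:=s_n+2\varepsilon c_n/a$.
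Since $a\le m^\eta$, we have $s_n\le b_n\le t_n$.
By the strong law of large numbers,
\begin{equation*}
\frac1{c_n}\sum_{k\le s_n}\eta_k\to1-\varepsilon
\quad\text{and}\quad
\frac1{c_n}\sum_{s_n<k\le t_n}\1_{\{\eta_k=1\}}\to2\varepsilon\qquad\text{a.s.}
\end{equation*}
Hence, almost surely, for all large $n$,
\begin{equation}\label{eq:bracket}
\sum_{k\le s_n}\eta_k\ <\ c_n\ <\ \sum_{k\le s_n}\eta_k+\sum_{s_n<k\le t_n}\1_{\{\eta_k=1\}}.
\end{equation}
By the first inequality, every visitor $k\le s_n$ finds good $2$ in stock and is served in full. So $Y_k=\eta_k$ and $Z_k=V_k=Z_k^*$ for these $k$.

The second inequality forces $T_{\lfloor t_n\rfloor}=c_n$.
Otherwise, every visitor $k\le t_n$ would find at least one item, every order with $\eta_k=1$ among them would be filled, and more than $c_n$ items would be sold.
So $Z_k=W_k=Z_k^*$ for $k>t_n$.

Thus $Z_k\ne Z_k^*$ is possible only for $s_n<k\le t_n$, that is, for at most $2\varepsilon c_n/a+1$ indices.
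Now let $\varepsilon\to0$ along a sequence.
\end{proof}

\subsection{Proof of Theorem \ref{Thm:main}}\label{subsec:main proof}

We first compute the effect of the rare good.
Let $f:\{0,1\}\to\R$ be any function.
By \eqref{eq:c_n}, $b_n\le n$ for large $n$.
So Lemma \ref{Lem:switch} and the strong law give, almost surely,
\begin{equation*}
\sum_{k\le n}f(I_k)(Z_k-W_k)=\sum_{k\le b_n}f(I_k)(V_k-W_k)+o(c_n)=b_n\,\E[f(I_1)(V_1-W_1)]+o(c_n).
\end{equation*}
Given $I_1=i$, the mean of $V_1-W_1$ is $p_i-p_\theta$. Therefore,
\begin{equation}\label{eq:shift}
\frac1{\sqrt n}\sum_{k\le n}f(I_k)(Z_k-W_k)\to\frac{d_\infty}{m^\eta}\Big((1-p)f(0)(p_0-p_\theta)+pf(1)(p_1-p_\theta)\Big)\qquad\text{a.s.}
\end{equation}

Next we rewrite the statistic.
Put $\bar I_n:=N_n^{(1)}/n$ and $\bar Z_n:=L_n/n$.
By the strong law and \eqref{eq:shift} with $f\equiv1$, we have $\bar I_n\to p$ and $\bar Z_n\to p_\theta$ a.s.
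In particular, almost surely, the denominators in \eqref{eq:chi^2} are positive for large $n$.
As in every $2\times2$ table, the four numerators in \eqref{eq:chi^2} coincide. They equal $D_n^2$, where
\begin{equation*}
D_n:=\sum_{k\le n}I_kZ_k-n\bar I_n\bar Z_n=\frac{N_n^{(0)}N_n^{(1)}}{n}\big(C_n^{(1)}-C_n^{(0)}\big).
\end{equation*}
The reciprocals of the denominators add up to $\frac1n\big(\frac1{\bar I_n}+\frac1{1-\bar I_n}\big)\big(\frac1{\bar Z_n}+\frac1{1-\bar Z_n}\big)$.
This gives the classical formula
\begin{equation}\label{eq:chi}
\chi=\frac{D_n/\sqrt n}{\sqrt{\bar I_n(1-\bar I_n)\bar Z_n(1-\bar Z_n)}}.
\end{equation}
Its denominator tends a.s.\ to $\sigma:=\sqrt{p(1-p)p_\theta(1-p_\theta)}>0$. Its numerator is
\begin{equation*}
\frac{D_n}{\sqrt n}=\frac1{\sqrt n}\sum_{k\le n}(I_k-p)(W_k-p_\theta)
+\frac1{\sqrt n}\sum_{k\le n}(I_k-p)(Z_k-W_k)
-\sqrt n\,(\bar I_n-p)(\bar Z_n-p_\theta).
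\end{equation*}
Since $I_k$ and $W_k$ are independent, the i.i.d.\ summands of the first term have mean $0$ and variance $\sigma^2$. By the central limit theorem, this term converges in law to $\sigma\Normal$.
By \eqref{eq:shift} with $f(i)=i-p$, the second term tends a.s.\ to $d_\infty p(1-p)(p_1-p_0)/m^\eta=\sigma\lambda$.
The third term tends to $0$ in probability, because $\sqrt n(\bar I_n-p)$ has mean $0$ and variance $p(1-p)$, while $\bar Z_n\to p_\theta$.
Slutsky's lemma and \eqref{eq:chi} now yield $\chi\distto\Normal+\lambda$, and squaring gives \eqref{eq:main}. \qed

\subsection{Proof of Theorem \ref{Thm:joint}}

For $i=0,1$, write
\begin{equation*}
L_n^{(i)}=\sum_{k\le n}\1_{\{I_k=i\}}W_k+\sum_{k\le n}\1_{\{I_k=i\}}(Z_k-W_k).
\end{equation*}
The central limit theorem for the i.i.d.\ vectors $(1-I_k,I_k,(1-I_k)W_k,I_kW_k)$, whose mean is $(1-p,p,(1-p)p_\theta,pp_\theta)$, gives $\mathbf G$.
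The derivation of \eqref{eq:shift} is valid for all $p,p_\theta\in[0,1]$, and with $f=\1_{\{i\}}$ it gives the shift.
Slutsky's lemma combines the two. \qed

\section{Conclusions}

Under \eqref{eq:c_n}, the two parts of the limit found in \cite{BMM} have separate sources.
The normal variable comes from the visitors who arrive after the sell-out, and the shift is a law of large numbers for the roughly $c_n/m^\eta$ visitors who arrive before it.
The fluctuations of the sell-out time never enter, which is why a first moment suffices.

The rule for oversized orders does not enter either.
The proofs remain valid if the second case of (M3) is replaced by any rule under which the visitor takes a whole number of items of good $2$ between $0$ and the remaining stock.

\end{document}
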